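\documentclass[leqno]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\block}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{A short proof for uniform $k$-subgraph sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random connected subgraphs on $k$ nodes are a common means of describing a large graph at a small scale.
Matsuno and Gionis showed that, for fixed $k\ge 3$ and after linear preprocessing, such a subgraph can be drawn almost uniformly in time $\bigO((\Delta\ln|V|)^{k-3})$, where $\Delta$ is the maximum degree.
We give a one-page proof of a stronger statement: the sample can be exactly uniform, and the expected time can be bounded in terms of $k$ alone.
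The sampler draws a random description of a rooted tree, and keeps it if it describes the breadth-first search of its own node set.
The analysis is a single double count.
It needs no Markov chain, and it needs neither the node ordering nor the computation of sampling probabilities used by Bressan's exact sampler.
\end{abstract}

\section{Introduction}

The frequencies of triangles, stars, paths and other small patterns are used to compare and classify networks.
A graph $G=(V,E)$ may have on the order of $|V|^k$ connected induced subgraphs with $k$ nodes, so these frequencies are usually estimated from samples.
This calls for a fast way to draw one such subgraph uniformly at random.

We revisit the main theorem of Matsuno and Gionis~\cite[Theorems 3.4 and 3.6]{MG}.
Their recursive sampler RSS and its variant RSS+ first build a table of the edges.
For $3\le k<|V|$ and a fixed error tolerance, they then produce an approximately uniform sample in expected time
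\begin{align}
&\bigO\big(c^{k-3}\,(k!)^2\,((k-1)!)^2\,(\Delta\ln|V|)^{k-3}\big) &&\text{for RSS,}\label{eq:rss}\\
&\bigO\big(c^{k-3}\,k^2\,((k-1)!)^2\,(\Delta\ln|V|)^{k-3}\big) &&\text{for RSS+,}\label{eq:rssplus}
\end{align}
where $\Delta$ is the maximum degree and $c$ is a constant.
The proof applies canonical paths to a tower of Markov chains.
Bressan~\cite{Bre} later obtained exactly uniform samples in expected time $k^{\bigO(k)}\log\Delta$ by rejection sampling.
His is the simplest argument for a result of this kind that we know of, and ours is a simplification of it.

We define a set of \emph{codes} from which it is easy to draw uniformly, and we mark one code for each subgraph.
Counting stars shows that the marked fraction is at least $1/(k!\,(k-1)^{k-1})$.
So we draw codes until we see a marked one.

Our contributions are the following.
\begin{itemize}
\item We prove that, after linear preprocessing, exactly uniform samples can be drawn in expected time $\bigO(k^2\,k!\,(k-1)^{k-1})$ each.
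This is within~\eqref{eq:rss} and~\eqref{eq:rssplus}, including their dependence on $k$, even with $c=1$.
The whole proof is in Section~\ref{sec:ccs}.
\item We lower the time to $\bigO(k^2(ek)^k)$ by adding a sorting step.
\item Our sampler differs from RSS and RSS+, so we also give a short derivation of~\eqref{eq:rss} and~\eqref{eq:rssplus} for those two procedures themselves. The first two results do not depend on it.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:sampling} contains the sampler and its analysis, and Section~\ref{sec:conclusion} concludes.
The two supplementary results are proved in Appendix~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

Many samplers run a random walk whose states are the connected subgraphs of a given size~\cite{GUISE,PSRW,BCKLP}.
RSS and RSS+~\cite{MG} run one chain for each size, and each chain supplies proposals to the next.
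The same paper bounds the mixing times of two older walks, which serve as its baselines; we do not revisit those bounds.

The closest work is the sampler UGS of Bressan~\cite{Bre}, which also underlies recent streaming algorithms~\cite{BBCKS,BCKS}.
UGS orders the nodes by repeatedly deleting one of maximum degree, and assigns each subgraph to the bucket of its first node.
It finds the nonempty buckets and picks one with probability proportional to the $(k-1)$-th power of its root's remaining degree.
It then grows a set from the root along random cut edges of the remaining graph, computes the probability of having grown that set, and accepts with probability inversely proportional to it.
The analysis bounds the bucket sizes and the growth probabilities from both sides.

We take three ideas from UGS: a root of largest degree, the weight given by the $(k-1)$-th power of that degree, and the lower bound by stars.
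Two changes remove the rest.
First, we compare the \emph{total} weight with the \emph{total} number of subgraphs.
A heavy node may then be the root of no subgraph at all without harm, so the ordering and the buckets are unnecessary.
Second, we make all proposals equally likely and accept only one per subgraph, so no growth probability has to be computed or estimated.

The individual devices are familiar.
Accepting one canonical representative of each object goes back to Karp, Luby and Madras~\cite{KLM}.
Encoding connected sets by trees is the usual way to count them; see, e.g.,~\cite{BCKL}.
The bound on tree counts by a moment of the degrees is due to Sidorenko~\cite{Sid}.
Asking for a neighbor that may not exist, in order to equalize probabilities, is common in sublinear algorithms~\cite{ER}.
Random growth is also used to estimate subgraph counts~\cite{PSS} and to sample weighted subgraphs of varying size~\cite{BCP}.

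\section{Subgraph sampling}\label{sec:sampling}

\subsection{Terminology and problem definition}

Let $G=(V,E)$ be a simple undirected graph whose nodes have identifiers $1,\dots,|V|$.
We write $d(v)$ for the degree of a node $v$, always taken in $G$.
A \emph{connected $k$-subgraph} is a connected induced subgraph with $k$ nodes, and $V^{(k)}$ is the set of all of them.

\begin{problem}[Uniform $k$-subgraph sampling]\label{prob}
On input $G$ and an integer $k\ge2$, return a uniformly random element of $V^{(k)}$, or report that there is none.
\end{problem}

Deleting the components with fewer than $k$ nodes takes linear time and does not change $V^{(k)}$.
If nothing remains, then $V^{(k)}$ is empty.
We therefore assume that $G$ is nonempty and that each component has at least $k$ nodes, and we put
\[
Z=\sum_{v\in V}d(v)^{k-1}.
\]

\subsection{Overview}

We first fix the cost model and recall two standard data structures. They are the only outside results that we use.

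\block{Cost model.}
As in~\cite{MG}, arithmetic operations and random numbers have unit cost.
Our integers have $\bigO(k\log|V|)$ bits, so charging per machine word would cost only a further factor polynomial in $k$.

\block{Graph access.}
Adjacency arrays give $d(v)$ and the $b$-th neighbor of $v$ in constant time.
A hash table of the edges, built in expected time $\bigO(|E|)$, answers adjacency tests in constant time~\cite{FKS}.

\block{Weighted choice.}
Given $n$ positive weights, the alias method builds a table in time $\bigO(n)$.
It then draws an index with probability proportional to its weight in constant time~\cite{Vose}.
Constant-time weighted choice is also the base case of RSS.

\subsection{Canonical code sampling}\label{sec:ccs}

\block{Codes.}
A \emph{code} consists of a root $r\in V$ and integer pairs $(a_1,b_1),\dots,(a_{k-1},b_{k-1})$ with
\[
1\le a_i\le i,\qquad 1\le b_i\le d(r).
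\]
To decode it, set $v_1=r$ and let $v_{i+1}$ be the $b_i$-th neighbor of $v_{a_i}$, for $i=1,\dots,k-1$.
The code is \emph{valid} if all these neighbors exist and $v_1,\dots,v_k$ are distinct.
These nodes then induce a connected $k$-subgraph, which we say the code \emph{describes}.

Every $H\in V^{(k)}$ is described by some code.
Let $r$ be the node of $H$ with the largest degree in $G$, breaking ties by identifier.
Run breadth-first search in $H$ from $r$, scanning neighbors in order of identifier, and let $v_1,\dots,v_k$ be the order of discovery.
Let $v_{a_i}$ be the parent of $v_{i+1}$, and let $b_i$ be the position of $v_{i+1}$ in the adjacency array of $v_{a_i}$ in $G$.
Then $a_i\le i$ and $b_i\le d(v_{a_i})\le d(r)$, so this is a valid code describing $H$.
We call it the \emph{canonical code} of $H$.

Our sampler, \emph{canonical code sampling} (CCS), is Algorithm~\ref{alg:ccs}.

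\begin{algorithm}[ht]
\caption{Canonical code sampling (CCS)}\label{alg:ccs}
\begin{algorithmic}[1]
\Require Graph $G$, subgraph size $k$
\Ensure A uniformly random $H\in V^{(k)}$
\Loop
\State draw $r\in V$ with probability $d(r)^{k-1}/Z$
\State for $i=1,\dots,k-1$, draw $(a_i,b_i)$ uniformly from $\{1,\dots,i\}\times\{1,\dots,d(r)\}$\label{line:pairs}
\If{the code is valid and is the canonical code of the subgraph $H$ it describes}
\State \textbf{return} $H$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\block{Uniformity.}
One trial, that is, one pass through the loop, draws any given code with probability
\[
\frac{d(r)^{k-1}}{Z}\prod_{i=1}^{k-1}\frac{1}{i\,d(r)}=\frac{1}{(k-1)!\,Z}.
\]
Each $H\in V^{(k)}$ is returned for exactly one code.
Since the trials are independent, the output is uniform and the expected number of trials is $(k-1)!\,Z/|V^{(k)}|$.

\block{Number of trials.}
Every node $v$ lies in at least $\big(d(v)/(k-1)\big)^{k-1}$ connected $k$-subgraphs.
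Indeed, if $d(v)\ge k-1$, then $v$ together with any $k-1$ of its neighbors induces one, and
\[
\binom{d(v)}{k-1}=\prod_{i=0}^{k-2}\frac{d(v)-i}{k-1-i}\ge\Big(\frac{d(v)}{k-1}\Big)^{k-1}.
\]
If $d(v)<k-1$, one subgraph is enough, and the first $k$ nodes reached by a search from $v$ provide it.
Summing over $v$ counts each subgraph $k$ times, so
\begin{equation}\label{eq:count}
Z\le k\,(k-1)^{k-1}\,|V^{(k)}|.
\end{equation}
The expected number of trials is therefore at most $k!\,(k-1)^{k-1}$.

\block{Implementation.}
A trial takes time $\bigO(k^2)$.
We decode, build $H$ by adjacency tests, run the search in $H$, and compare its nodes $v_i$ and parent indices $a_i$ with those of the drawn code.
The $b_i$ need no comparison, as these data determine them.

Preprocessing builds the hash table and the alias table.
There are $\bigO(\sqrt{|E|})$ distinct degrees, and raising one to the power $k-1\le|E|$ takes $\bigO(\log k)$ multiplications.
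So the weights are also found in linear time.
We have proved the following.

\begin{theorem}[Computational cost of CCS]\label{thm:main}
After preprocessing in expected time $\bigO(|V|+|E|)$, CCS returns independent, exactly uniform elements of $V^{(k)}$ in expected time $\bigO(k^2\,k!\,(k-1)^{k-1})$ each.
\end{theorem}

This contains the sampling guarantee of Matsuno and Gionis.
Since $(k-1)^{k-1}\le e^{k-1}(k-1)!$, the time per sample is $\bigO\big(ke^k\cdot k^2((k-1)!)^2\big)$.
For $3\le k<|V|$ we have $\Delta\ln|V|\ge2\ln4>e$, and hence $ke^k=\bigO((\Delta\ln|V|)^{k-3})$.
Thus Problem~\ref{prob} is solved with zero error within the bound~\eqref{eq:rssplus} with $c=1$, and so also within~\eqref{eq:rss}.

\subsection{CCS+: an improved variant of CCS}

Breadth-first search lists the tree edges in a predictable order, and the proposal can exploit this.
The variant CCS+ sorts all adjacency arrays by identifier during preprocessing, which takes linear time by bucket sort.
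In line~\ref{line:pairs} it draws $k-1$ independent uniform pairs from $\{1,\dots,k-1\}\times\{1,\dots,d(r)\}$ and sorts them lexicographically.
The trial fails if $a_i>i$ for some $i$, and otherwise continues as before.

\begin{theorem}[Computational cost of CCS+]\label{thm:plus}
After preprocessing in expected time $\bigO(|V|+|E|)$, CCS+ returns independent, exactly uniform elements of $V^{(k)}$ in expected time $\bigO(k^2(ek)^k)$ each.
\end{theorem}

\subsection{Analysis of RSS and RSS+}

The bounds~\eqref{eq:rss} and~\eqref{eq:rssplus} can also be read as statements about the two particular procedures.
For this reading we keep the conventions of~\cite{MG}.
Each chain is run for its $\varepsilon$-mixing time, taken with exact proposals.
The local work in a step, such as finding the degree of a state, has unit cost.

\begin{theorem}[Computational cost of RSS and RSS+]\label{thm:rss}
Let $G$ be connected and $3\le k<|V|$.
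Under these conventions, the expected costs of RSS and RSS+ satisfy~\eqref{eq:rss} and~\eqref{eq:rssplus} with $c=4$ and with $L=\max\{1,\ln\varepsilon^{-1}\}$ in place of $\ln|V|$.
\end{theorem}

For fixed $\varepsilon$, or for any $\varepsilon\ge1/|V|$, this gives the original bounds.
Like the original statements, Theorem~\ref{thm:rss} concerns time and does not track how errors pass from one chain to the next.
Theorems~\ref{thm:main} and~\ref{thm:plus} need neither convention.

\subsection{Computational cost comparison}

Table~\ref{tab:cost} collects the bounds.
Compared with UGS, the shorter argument also removes the factor $\log\Delta$ from the sampling time and the dependence on $k$ from the preprocessing time.

\begin{table}[ht]
\centering
\caption{Expected costs of the samplers.}\label{tab:cost}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Preprocessing & Time per sample & Uniformity\\
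\midrule
RSS, RSS+~\cite{MG} & $\bigO(|V|+|E|)$ & $k^{\bigO(k)}(\Delta\ln|V|)^{k-3}$ & approximate\\
UGS~\cite{Bre} & $\bigO(|V|k^2\log k+|E|)$ & $k^{\bigO(k)}\log\Delta$ & exact\\
CCS & $\bigO(|V|+|E|)$ & $\bigO(k^2\,k!\,(k-1)^{k-1})$ & exact\\
CCS+ & $\bigO(|V|+|E|)$ & $\bigO(k^2(ek)^k)$ & exact\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Once small components are removed, the number of connected $k$-subgraphs equals $\sum_v d(v)^{k-1}$ up to a factor depending only on $k$.
Search trees give the upper bound, and stars give the lower bound.
The upper bound is an explicit injection into a set that is easy to sample, so the two bounds together yield an exact sampler whose expected time is bounded independently of the graph.
Our results are theoretical; we have not compared the samplers experimentally.

\appendix

\section{Proofs}\label{sec:proofs}

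\subsection{Theorem~\ref{thm:plus}: Computational cost of CCS+}

\begin{proof}
Breadth-first search handles parents in order of discovery, and it finds the children of each parent in order of identifier.
With sorted adjacency arrays, the pairs of a canonical code are therefore strictly increasing in lexicographic order.
Exactly $(k-1)!$ sequences of pairs sort to them.
So a trial returns a given $H$, whose canonical code has root $r$, with probability
\[
\frac{d(r)^{k-1}}{Z}\cdot\frac{(k-1)!}{((k-1)\,d(r))^{k-1}}
=\frac{(k-1)!}{(k-1)^{k-1}Z}\ge\frac{1}{e^{k-1}Z}.
\]
This probability does not depend on $H$, so the output is uniform.
By~\eqref{eq:count}, the expected number of trials is at most $k\,(e(k-1))^{k-1}\le(ek)^k$.
Each trial still takes time $\bigO(k^2)$.
\end{proof}

\subsection{Theorem~\ref{thm:rss}: Computational cost of RSS and RSS+}

We first recall the procedures of~\cite{MG}.
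The \emph{state graph} $(V^{(j)},E^{(j)})$ joins two connected $j$-subgraphs when they share $j-1$ nodes, and $d(H)$ is the degree of $H$ in it.
For $j\ge3$, the union of the two ends of an edge in $E^{(j-1)}$ induces a connected $j$-subgraph.
Let $\mu(H)$ be the number of edges that give $H$ in this way.
Then $1\le\mu(H)\le\binom j2$, where the lower bound comes from deleting either of two leaves of a spanning tree.

A call at level $2$ is a table lookup.
A call at level $j$, for $3\le j<k$, draws a starting state from a distribution $q$ on $V^{(j)}$ and runs the following chain for its mixing time $t_j$.
From $x$, the chain stays put with probability $1/2$.
Otherwise it draws $y$ from $q$ and moves there with probability $\min\{1,w(y)/w(x)\}$.
\begin{itemize}
\item In RSS, $q$ is uniform and $w=d$. A draw is made by calling level $j-1$ until a proposal is accepted, which has probability $1/\mu\ge j^{-2}$ each time.
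\item In RSS+, $q=\mu/|E^{(j-1)}|$ and $w=d/\mu$. A draw is made by one call to level $j-1$.
\end{itemize}
Both obtain the final sample by rejection, with at most $k^2$ expected calls to level $k-1$.

\begin{proof}
For $3\le j<k$ and $H\in V^{(j)}$ we have $1\le d(H)\le j^2\Delta$.
For the lower bound, attach an outside neighbor to a spanning tree of $H$ and delete another leaf.
For the upper bound, a move deletes one of $j$ nodes and adds one of at most $j\Delta$.
Thus $0<w\le j^2\Delta$ in both procedures.

We use the standard bound for chains with independent proposals (see~\cite{Liu}), and include its proof.
Put $\bar w_j=\sum_y q(y)w(y)$.
The distribution $\pi=qw/\bar w_j$ satisfies detailed balance, and all transition probabilities obey
\[
p(x,y)\ge\frac{q(y)\,w(y)}{2j^2\Delta}=\alpha\,\pi(y),
\qquad\text{where }\ \alpha=\frac{\bar w_j}{2j^2\Delta}\le\frac12 .
\]
Each step can thus be viewed as a fresh draw from $\pi$ with probability $\alpha$.
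After $t$ steps the total variation distance from $\pi$ is at most $(1-\alpha)^t$, so $t_j\le\lceil L/\alpha\rceil$.
A call at level $j$ therefore makes at most $t_j+1\le2L/\alpha=4j^2\Delta L/\bar w_j$ draws.

In RSS we have $\bar w_j\ge1$, and in RSS+ we have $\bar w_j=2|E^{(j)}|/|E^{(j-1)}|$.
Hence a call at level $j$ makes at most $B_j$ expected calls to level $j-1$, where
\[
B_j=4j^4\Delta L\quad\text{for RSS},\qquad
B_j=2j^2\Delta L\,\frac{|E^{(j-1)}|}{|E^{(j)}|}\quad\text{for RSS+}.
\]
In both cases $B_j\ge2L/\alpha\ge4$, so the total cost over all levels is $\bigO\big(k^2\prod_{j=3}^{k-1}B_j\big)$.
For RSS this is the claimed bound.

For RSS+ the ratios telescope to $|E^{(2)}|/|E^{(k-1)}|$.
Every connected $3$-subgraph extends to a connected $k$-subgraph, so the bounds on $\mu$ give
\[
|E^{(2)}|\le3\,|V^{(3)}|\le3\binom k3|V^{(k)}|\le k^3\,|E^{(k-1)}|.
\]
Since $k^3\,2^{k-3}=\bigO(4^{k-3})$, the claimed bound for RSS+ follows.
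\end{proof}

\end{document}
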